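# When Can the Level Set Be Removed from the Complexity of Randomized Block Cubic Newton? A Dichotomy for Quadratic Plus Coordinate-Separable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity bounds of Doikov and Richtárik for the randomized block cubic Newton method depend on the radius $D$ of the initial level set. We determine when $D$ can be replaced by the initial distance $R$ to a minimizer. The setting is a convex quadratic plus coordinate-separable convex terms in $n\ge4$ variables, with the cubic parameter kept within a factor two of a Lipschitz constant of the Hessian. If the sampled sets satisfy an elimination property, like the circuits of a matroid, then an $O(1/\varepsilon)$ bound holds in terms of $R$, with a constant depending only on the sampling and the confidence level. Otherwise no finite bound in terms of $R$ holds at all confidence levels, already for the nonnegative weighted Lasso. For uniformly random subsets of size $\tau$, the first case occurs exactly when $\tau\in\{1,2,n-1,n\}$. For $\tau=2$ we show that the constant must be exponential in $n$, although on the same problems it is linear in $n$ for $\tau=1$.

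## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\; F(x):=g(x)+\sum_{i=1}^n\phi_i(x_i)+\sum_{i=1}^n\psi_i(x_i),\tag{1}$$

where $g$ is a convex quadratic with Hessian $A$, the $\phi_i$ are convex with $H$-Lipschitz second derivatives, and the $\psi_i$ are convex and possibly nonsmooth. This is the main example treated by the randomized block cubic Newton method (RBCN) of Doikov and Richtárik (2018). It includes the Lasso, cubically regularized least squares and, for suitable losses, the dual of $\ell_2$-regularized empirical risk minimization.

### 1.1 Two Radii

Fix a minimizer $x^*$, write $F^*=F(x^*)$ and $L=\lambda_{\max}(A)$, and put

$$R:=\|x^0-x^*\|,\qquad D:=\sup\{\|x-x^*\|:F(x)\le F(x^0)\}.$$

Theorem 1 of Doikov and Richtárik concerns uniform samplings of $\tau$ coordinates on average. It states that RBCN reaches accuracy $\varepsilon$ with probability at least $1-\rho$ after

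$$\frac{2n}{\tau\varepsilon}\Big(1+\log\frac1\rho\Big)\max\{LD^2+HD^3,\;F(x^0)-F^*\}\tag{2}$$

iterations. The ratio $D/R$ can be arbitrarily large, for instance in an underdetermined Lasso with a small penalty. We ask whether the maximum in (2) can be replaced by

$$\Gamma:=LR^2+HR^3+F(x^0)-F^*.$$

### 1.2 Related Work

For first-order coordinate methods this improvement is known. The analyses of Richtárik and Takáč (2014, 2016) use the level set. Lu and Xiao (2015) removed it for serial updates, and Tappenden et al. (2018) did so for all uniform samplings. When $\phi=0$, their parallel method satisfies

$$\mathbb E[F(x^k)-F^*]\le\frac{\Gamma}{1+\tau k/n}.\tag{3}$$

That method uses a fixed diagonal bound on $A$. RBCN instead uses the sampled submatrix of $A$, following the stochastic Newton method of Qu et al. (2016). The later analysis of subspace cubic Newton by Hanzely et al. (2020) also relies on the level set. Dereziński and Dong (2026) give last-iterate rates for sketch-and-project methods on linear systems, where there is no separable term.

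Difficulties with simultaneous updates have been noticed before. Pang (2017) assumes a growth bound on the dual iterates when several blocks of Dykstra's method are minimized together. A recent comparison of linear and composite Gauss–Seidel contraction factors fails for two blocks sharing a coordinate (arXiv:2612.49630). Bolte and Pauwels (2022) construct smooth convex functions on which the iterates of alternating minimization do not converge. We know of no earlier characterization of the samplings that admit a bound in terms of $R$.

Our upper bound borrows two ideas. One is decomposition without cancellation (Rockafellar, 1969), used for linearly constrained coordinate descent by Tseng and Yun (2009) and by Necoara and Patrascu (2014). The other is to bound the length of a trajectory by its decrease in value, as in the Kurdyka–Łojasiewicz method (Attouch et al., 2013). Here the bound on the length has to be uniform over all problems (1).

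### 1.3 Contributions

A sampling has the *elimination property* if, whenever two sampled sets $S,T$ share an index $i$, some sampled set contains $(S\cup T)\setminus\{i\}$. We prove the following for problem (1).

- **Without the property, no bound in terms of $R$ exists** (Theorem 1, $n\ge4$). On a nonnegative weighted Lasso with $\Gamma\le10$, RBCN with a zero or small cubic parameter keeps a constant error for arbitrarily many iterations. This happens with a probability that depends only on the sampling, and the number of iterations is of order $D^2$, as in (2). For uniformly random subsets of size $3\le\tau\le(n-3)/2$, the probability can be made close to one, with a larger but fixed bound on $\Gamma$.
- **With the property, $O(\Gamma/\varepsilon)$ iterations suffice** (Theorem 2), provided the cubic parameter lies in $[H,2H]$. The constant depends only on the sampling and on $\rho$. The level set may be unbounded.
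- **For uniformly random pairs, the constant is at least $2^{\Omega(n)}$** (Theorem 3), already on a weighted Lasso.

### 1.4 Contents

Sections 2–4 describe the assumptions, the samplings and the method. Section 5 states and discusses the results. Proofs are in the appendix.

## 2 Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_A=\langle Ah,h\rangle^{1/2}$. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$. The two sums in (1) are denoted by $\phi$ and $\psi$.

**Assumption 1 (Structure).** The function $g$ is quadratic with Hessian $A\succeq0$. Each $\phi_i$ is convex, and $\phi_i''$ is $H$-Lipschitz for a given $H\ge0$. Each $\psi_i$ is proper, closed and convex.

**Assumption 2 (Solvability).** A minimizer $x^*$ exists, and $F(x^0)<\infty$.

Both assumptions hold throughout. Bounds on the variables can be included in $\psi$.

## 3 Sampling of Coordinates

A sampling $\hat S$ is a random subset of $[n]$ that contains each index with positive probability. It need not be uniform. Its possible values are the *sampled sets*, and $\pi>0$ is the smallest of their probabilities. A set is *covered* if it lies in a sampled set, and a vector is covered if its support is.

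The $\tau$-nice sampling is uniform over the sets of size $\tau$. For this sampling the largest possible size of $(S\cup T)\setminus\{i\}$, with $i\in S\cap T$, is $\min\{2\tau-2,n-1\}$. Hence it has the elimination property if and only if $\tau\in\{1,2,n-1,n\}$.

The cost of assembling a vector from covered pieces is measured by the seminorm

$$\mathcal N(h):=\inf\Big\{\sum_l\|v_l\|_A:\ h=\sum_lv_l\text{ is a finite sum of covered vectors}\Big\}.$$

Splitting $h$ into coordinates gives $\mathcal N(h)\le\sqrt{nL}\,\|h\|$. A sum of vectors is *conformal* if no two summands have opposite signs in any coordinate.

**Lemma 1.** *Under the elimination property, every finite sum of covered vectors can be rewritten as a conformal sum of covered vectors without increasing $\sum_l\|v_l\|_A$.*

## 4 Algorithm

At iteration $k$, RBCN draws an independent set $S_k\sim\hat S$. It then sets $x^{k+1}=x^k+y^k$, where $y^k$ minimizes

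$$M_k(y):=g(x^k+y)+\psi(x^k+y)+\phi(x^k)+\langle\nabla\phi(x^k),y\rangle+\tfrac12\langle\nabla^2\phi(x^k)y,y\rangle+\tfrac{H_k}6\|y\|^3$$

over the vectors supported in $S_k$. We take $H_k\in[H,2H]$. If $H=0$, the step is an exact minimization of $F$ over the sampled coordinates, and we assume the minimum is attained. The choice of $H_k$ and the breaking of ties may follow any rule that does not see future samples.

Write $\delta_k:=F(x^k)-F(x^{k+1})$, and let $\mathbb E_k$ denote expectation given the history before $S_k$ is drawn.

**Lemma 2.** *For every $v$ supported in $S_k$,*

$$\delta_k\ge\tfrac12\|y^k\|_A^2+\tfrac H3\|y^k\|^3,\qquad F(x^{k+1})\le F(x^k+v)+\tfrac H2\|v\|^3.\tag{4}$$

In particular, the method is monotone.

## 5 Complexity Results

### 5.1 Samplings Without Elimination

The first examples have $\phi=0$, start at $x^0=0$, and take the form

$$\min_{x\ge0}\ \tfrac12\|Bx-b\|^2+\langle\lambda,x\rangle,\qquad\lambda>0.\tag{5}$$

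Any $H\ge0$ satisfies Assumption 1 for such a problem.

**Theorem 1.** *(a) Let $n\ge4$, and let $\hat S$ fail the elimination property. For every $K\ge1$ there is a problem (5) with*

$$L\le9,\qquad R\le1,\qquad F(x^0)-F^*\le\tfrac12,\qquad D\le C_n\sqrt K,$$

*where $C_n$ depends only on $n$, such that for all sufficiently small $H\ge0$,*

$$\mathbb P\big(F(x^K)-F^*\ge\tfrac1{100}\big)\ge\pi^2.$$

*(b) Let $\hat S$ be $\tau$-nice with $3\le\tau\le(n-3)/2$, and let $\rho\in(0,1)$. There is a number $\bar R=\bar R(n,\rho)$ with the following property. For every $K\ge1$ there is a problem (5) with $L\le9$, $R\le\bar R$ and $F(x^0)-F^*\le\frac12$ for which the same probability is at least $1-\rho$, for all sufficiently small $H\ge0$.*

For $n=5$ and $\tau=3$, the quadratic in part (a) is

$$\tfrac12(x_1-x_2)^2+\tfrac12(x_2-x_3-x_4)^2+\tfrac12\big(x_5-x_4+x_2/M-1\big)^2,$$

where $M$ is large. The weights are of order $1/M$, and the largest one is on $x_3$. Setting $x_5=1$ is nearly optimal.

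A step on $\{1,2,3\}$, however, moves a distance of order $M$. A step on $\{3,4,5\}$ then returns $x_3$ to zero by increasing $x_4$ and $x_5$. The net displacement lies on $\{1,2,4,5\}$, which is not covered, and reversing it takes order $M^2$ iterations. The first-order method behind (3), run with the same sampling, has expected error $O(1/k)$ uniformly in $M$.

### 5.2 Samplings With Elimination

The next result shows that this trap is the only obstruction.

**Theorem 2.** *Let $\hat S$ have the elimination property, and let $\rho\in(0,1)$. There is a constant $C=C(n,\pi,\rho)$ such that, for every problem (1), every $\varepsilon>0$ and every $K\ge C\,\Gamma/\varepsilon$, RBCN with $H_k\in[H,2H]$ satisfies*

$$\mathbb P\big(F(x^K)-F^*\le\varepsilon\big)\ge1-\rho.$$

Theorems 1(a) and 2 together give the dichotomy.

**Corollary.** *Fix a sampling on $n\ge4$ coordinates. For RBCN on the class (1), with $H_k\in[H,2H]$, the following are equivalent.*

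1. *The sampling has the elimination property.*
2. *For every $\rho$, the iteration complexity is $O(\Gamma/\varepsilon)$, uniformly over the class.*
3. *For every $\rho$, the iteration complexity is bounded by some finite function of $\varepsilon$ and an upper bound on $\Gamma$.*

*For the $\tau$-nice sampling they hold if and only if $\tau\in\{1,2,n-1,n\}$.*

### 5.3 The Size of the Constant

For $\tau=1$, $\phi=0$ and $H=0$, RBCN is serial proximal coordinate descent, and (3) gives expected error at most $n\Gamma/k$. Updating a second coordinate makes the worst-case constant exponentially larger.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\rho\in(0,1)$, there are an integer $K\ge1$, a point $x^0$ and a function*

$$F(x)=\tfrac12\langle Ax,x\rangle+\sum_i\lambda_i|x_i|,\qquad\lambda\ge0,$$

*with $\Gamma>0$, such that RBCN with the $2$-nice sampling and $H=0$ satisfies*

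$$\mathbb P\Big(F(x^K)-F^*\ge\frac{2^{cn}\,\Gamma}{K}\Big)\ge1-\rho.$$

The example uses duplicated columns. A column with many usable copies is updated often. Once its penalized copies are held at zero, it is updated rarely. Steps on pairs merge copies at no cost, so these frequencies change as the error falls. The method then performs a sequence of projections in changing metrics, and their product has exponentially large norm.

### 5.4 Scope of the Results

The constant given by our proof of Theorem 2 is far larger than the lower bound of Theorem 3, and we have not determined its true order. Theorem 3 concerns this constant only: its value of $K$ is very large, and the corresponding error is very small. Theorem 1 does not address a cubic parameter of order $L/R$. Theorem 2 uses both the scalar blocks and the fact that $g$ is quadratic.

# Appendix

## A Auxiliary Results

**Proof of Lemma 1.** Process the coordinates one at a time. Suppose two summands $v,v'$ have opposite signs at the current coordinate $i$, with $t=|v_i|/|v_i'|\le1$. Replace them by $v+tv'$ and $(1-t)v'$.

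The first new vector vanishes at $i$, so it is covered by the elimination property. The sum is unchanged, the cost does not increase, and fewer summands are nonzero at $i$. After finitely many replacements there is no sign conflict at $i$. Only nonnegative combinations are formed, so no conflict reappears at an earlier coordinate. ∎

**Proof of Lemma 2.** The second-order Taylor error of $\phi$ at displacement $v$ is at most $\frac H6\|v\|^3$. Hence

$$F(x^k+v)\le M_k(v)\le F(x^k+v)+\tfrac H2\|v\|^3,$$

which gives the second inequality.

By convexity of $\psi$, for $t\in[0,1]$ we have $M_k(ty^k)-F(x^k)\le a_1t+a_2t^2+a_3t^3$, with equality at $t=1$. Here $a_2\ge\frac12\|y^k\|_A^2$ and $a_3=\frac{H_k}6\|y^k\|^3$. The polynomial is therefore minimized over $[0,1]$ at $t=1$, so $a_1+2a_2+3a_3\le0$. It follows that $\delta_k\ge-(a_1+a_2+a_3)\ge a_2+2a_3$. ∎

**Lemma 3.** *Assume the elimination property. If $F(x^k+h)\le F(x^k)-\kappa$ with $\kappa>0$, then*

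$$\mathbb E_k\delta_k\ge\frac\pi2\cdot\frac{\kappa^2}{\kappa+2\mathcal N(h)^2+\sqrt{2\kappa H\|h\|^3}}.$$

*Proof.* Fix $\nu>\mathcal N(h)$. Apply Lemma 1 and group the summands by sampled set. This gives a conformal sum $h=\sum_Sv_S$, with $v_S$ supported in $S$ and $\sum_S\|v_S\|_A\le\nu$.

Conformality means that $(v_S)_i=\theta_{S,i}h_i$ with $\theta_{S,i}\ge0$ and $\sum_S\theta_{S,i}=1$. In particular, $\sum_S\|v_S\|^3\le\|h\|^3$. For $\alpha\in[0,1]$, expand $g$ and use the convexity of $g$ and of each $\phi_i+\psi_i$ to get

$$\sum_S\big[F(x^k+\alpha v_S)-F(x^k)\big]\le-\alpha\kappa+\tfrac12\alpha^2\nu^2.$$

Every sampled set gives a nonnegative decrease and has probability at least $\pi$. So (4) yields

$$\mathbb E_k\delta_k\ge\pi\big(\alpha\kappa-\tfrac12\alpha^2\nu^2-\tfrac12\alpha^3H\|h\|^3\big).$$

Take $\alpha=\kappa/(\kappa+2\nu^2+\sqrt{2\kappa H\|h\|^3})$. Each subtracted term is then at most $\alpha\kappa/4$. Finally let $\nu\downarrow\mathcal N(h)$. ∎

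## B Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $n$ in this section.

**Index sets for (a).** Choose sampled sets $S,T$ and $i\in S\cap T$ such that $U=(S\cup T)\setminus\{i\}$ is not covered. Both $S\setminus T$ and $T\setminus S$ are then nonempty. By symmetry assume $|T|\ge|S|$.

- If $|T|\ge3$, pick $a\in T\setminus S$ and set $\omega=1$.
- Otherwise $|S|=|T|=2$. Pick $a\notin S\cup T$, using $n\ge4$, and set $\omega=0$.

Put $E=S\setminus T$, $G=T\setminus\{i,a\}$, $Z=\{a\}$ and $\theta=1$.

**Index sets for (b).** Choose disjoint sets $E,G,Z,\{i\}$ with $|E|=\tau-1$, $|G|=2$ and $|Z|=\tau+1$. Put $S=E\cup\{i\}$, $T=G\cup\{i\}$, $U=E\cup G$ and $\omega=0$, and pick $a\in Z$. The number $\theta\in(0,1]$ is fixed below, independently of $K$.

In both cases $E$ and $G$ are nonempty, $T$ is covered, and $U=E\cup(T\setminus\{i\})$ is not covered.

**The problem.** Arrange each of $E,G,Z$ in a path. Let $e\in E$, $d\in G$ and $a\in Z$ be endpoints of these paths. For $M\ge2$, the entries of $Bx-b$ are the differences $x_j-x_{j'}$ along the edges of the paths, together with

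$$x_e-x_i-x_d\qquad\text{and}\qquad\theta x_a-\omega x_d+x_e/M-1.\tag{6}$$

The weights are $\lambda_i=\frac1{2M}$, $\lambda_d=\frac1{8M}$, and $\lambda_j=\frac1{8nM}$ otherwise. Variables that occur in no residual stay at zero.

Every row and column of $B$ has absolute sum at most $3$, so $L\le9$. Also $F(0)=\frac12$. All residuals vanish at $\mathbf 1_Z/\theta$, and $Z$ carries the smallest weight. Therefore

$$F^*\le\frac{|Z|}{8nM\theta},\qquad R\le\|x^*\|_1\le\frac{|Z|}\theta.\tag{7}$$

On the initial level set, $\|Bx-b\|\le1$ and $\|x\|_1\le4nM$. Let $H$ be so small that, at every step, the derivative of the cubic term along any vector in $\{0,\pm1\}^n$ is at most $\frac1{16M}$ in absolute value.

**Step 1: a sample containing $T$ sets $x_i$ to zero.** The direction $\mathbf 1_{T\setminus\{i\}}-\mathbf 1_{\{i\}}$ changes no residual, and its inner product with $\lambda$ is at most $-\frac1{4M}$. If $x_i^{k+1}>0$, it would be a feasible descent direction for the model at $y^k$.

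**Step 2: $x_d$ can decrease only slowly.** We claim that every step satisfies

$$x_d^{k+1}\ge x_d^k-O(\sqrt{\delta_k}).\tag{8}$$

Write $y=y^k$ and $\beta=\sqrt{2\delta_k}\le1$. By (4), $\|By\|\le\beta$. So the entries of $y$ on any one path differ by $O(\beta)$. One of the following cases occurs.

*The sample misses an index of $G$.* Then $y_d=O(\beta)$.

*The sample contains $T\setminus\{i\}$.* Since $U$ is not covered, the sample misses an index of $E$, and $y_e=O(\beta)$. Either $i$ is not sampled or Step 1 applies, so $y_i\le0$. The first residual in (6) gives $y_d=y_e-y_i+O(\beta)\ge-O(\beta)$.

*We have $\omega=1$ and the sample misses $a$.* Now (6) gives

$$y_d=y_e/M+O(\beta),\qquad y_i=(1-1/M)y_e+O(\beta).$$

Hence $\langle\lambda,y\rangle=\gamma\,y_e/M+O(\beta)$ for some $\gamma\ge\frac14$. Both residual vectors have norm at most one, so $g$ changes by at most $\beta$. Thus $|\langle\lambda,y\rangle|\le\delta_k+\beta\le2\beta$. It follows that $y_e/M=O(\beta)$ and $y_d=O(\beta)$.

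This proves (8).

**Step 3: entering the trap.** Suppose that $S_k=S$, $S_{k+1}\supseteq T$ and $\theta x_a^k\le\frac1{16}$. The direction $\mathbf 1_{E\cup\{i\}}$ is feasible at step $k$. It changes only the last residual, at rate $1/M$, and its inner product with $\lambda$ is at most $\frac5{8M}$. Since $a\notin S$ and $x_d\ge0$, optimality gives

$$0\le\theta x_a^k+x_e^{k+1}/M-1+\tfrac58+\tfrac1{16}.$$

So $x_e^{k+1}\ge M/4$. The next step sets $x_i=0$ and changes $x_e$ by $O(1)$. The first residual in (6) then forces $x_d^{k+2}\ge M/4-O(1)$.

The decreases sum to at most $\frac12$. By (8) and the Cauchy–Schwarz inequality,

$$x_d^{k+2+K}\ge M/4-O(\sqrt K)\ge M/8$$

once $M$ is a large enough multiple of $\sqrt K$. By monotonicity, $F(x^K)\ge\lambda_dM/8=\frac1{64}$. If also $M\ge100/\theta$, then (7) gives $F(x^K)-F^*\ge\frac1{100}$.

**Step 4: probabilities.** In (a), Step 3 applies with $k=0$ when $S_0=S$ and $S_1=T$. This has probability at least $\pi^2$. We may take $M=O(\sqrt K)$, so $D\le4nM+1=O(\sqrt K)$.

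In (b), choose $k_0=k_0(n,\rho)$ so that, with probability at least $1-\rho$, some $k\le k_0$ has $S_k=S$ and $S_{k+1}\supseteq T$. Every sample misses an index of $Z$, so $|y_a^k|\le n\sqrt{2\delta_k}$ and $x_a^k\le n\sqrt k$. With $\theta=1/(16n\sqrt{k_0})$, Step 3 applies. By (7) we can take $\bar R=n/\theta$. ∎

## C Proof of Theorem 2

The case $\Gamma=0$ is trivial. Translate and rescale so that $x^*=0$, $F^*=0$ and $\Gamma=1$. In this section $C$ denotes constants depending only on $n$ and $\pi$. We stop the process if it reaches $F=0$.

**Step 1: a finite set of directions.** Write $A=B^\top B$ with $B$ square, and move the linear part of $g$ into the separable terms. By optimality of $0$, each separable term is then minimized at $0$. Splitting positive and negative parts gives

$$F(x)=\sum_{i=1}^{4n}f_i\big(\max\{\ell_i(x),0\}\big).\tag{9}$$

Here the $\ell_i$ are the forms $\pm x_j$ and $\pm(Bx)_j$. Each $f_i:[0,\infty)\to[0,\infty]$ is closed, convex and nondecreasing, with $f_i(0)=0$.

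Auerbach's lemma, applied modulo the kernel of $\mathcal N$, provides linear forms $m_1,\dots,m_n$ with

$$\max_j|m_j(h)|\le\mathcal N(h)\le\sum_j|m_j(h)|.$$

Fixing a weak sign for each of the $3n$ forms $x_j$, $(Bx)_j$, $m_j(x)$ defines a pointed polyhedral cone. These cones cover $\mathbb R^n$ and have at most $2\binom{3n}{n-1}\le8^n$ extreme rays in total.

By Carathéodory's theorem, every $x$ is a sum of at most $n$ vectors on extreme rays of one cone. For each summand $v$, every one of the $3n$ forms takes a value between $0$ and its value at $x$. Consequently

$$\|v\|\le\|x\|,\qquad\mathcal N(v)\le n\,\mathcal N(x),\tag{10}$$

and no term of (9) increases along the segment from $x$ to $x-v$.

**Step 2: phases and labels.** Put $\varepsilon_j=2^{-j}$ and $t_j=\varepsilon_j/(8n)$. Iteration $k$ is in *phase* $j=j(k)$ if $\varepsilon_{j+1}<F(x^k)\le\varepsilon_j$.

In that case some $i$ has $\ell_i(x^k)>0$ and $f_i(\ell_i(x^k))>t_j$. Some summand $v$ of $x^k$ has $\ell_i(v)\ge\ell_i(x^k)/n$. Put $u=v/\ell_i(v)$, and call $(i,u)$ the *label* of the iteration, choosing by a fixed rule if there are several. There are at most $\Lambda=4n\,8^n$ possible labels.

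For a fixed label, define

$$a_j=\sup\{s\ge0:f_i(s)\le t_j\},\qquad d_j=a_j-a_{j+1}.$$

Suppose the label is used at iteration $k$, in phase $j$. The function $f_i$ is continuous on $[0,\ell_i(x^k)]$. Therefore

$$a_j\le\ell_i(x^k)\le n\,\ell_i(v),\qquad f_i(a_j)-f_i(a_{j+1})=t_j/2.\tag{11}$$

Take $h=-(d_j/n)u$. By (11), $x^k+h$ lies on the segment from $x^k$ to $x^k-v$. By convexity, the slope of $f_i$ over $[\ell_i(x^k)-d_j/n,\ \ell_i(x^k)]$ is at least its slope over $[a_{j+1},a_j]$. Hence $F(x^k+h)\le F(x^k)-t_j/(2n)$. Lemma 3 gives

$$\mathbb E_k\delta_k\ge\frac{\varepsilon_j^2}{Cb_j^2},\qquad b_j:=\sqrt{\varepsilon_j}+d_j\mathcal N(u)+\big(\varepsilon_jHd_j^3\|u\|^3\big)^{1/4}.\tag{12}$$

The number $b_j$ depends only on the label and the phase.

**Step 3: the distance travelled under one label.** Define the nondecreasing sequence

$$r_k=1+\mathcal N(x^0)+\sum_{l<k}\Big(\|y^l\|_A+(\varepsilon_{j(l)}H)^{1/3}\|y^l\|\Big).$$

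We have $1\le r_0\le1+\sqrt n$. The steps are covered, $HR^3\le1$, and $\varepsilon_{j(l)}$ is nonincreasing in $l$. Thus

$$\mathcal N(x^k)\le r_k,\qquad(\varepsilon_{j(k)}H)^{1/3}\|x^k\|\le r_k.\tag{13}$$

By (4), Jensen's inequality and (12),

$$\mathbb E_k[r_{k+1}-r_k]\le(2\,\mathbb E_k\delta_k)^{1/2}+(3\varepsilon_j\mathbb E_k\delta_k)^{1/3}\le C\big(b_j+b_j^{4/3}\big)\frac{\mathbb E_k\delta_k}{\varepsilon_j}.\tag{14}$$

Suppose the label is first used at time $\sigma$, in phase $j_0$. From (10), (11) and (13),

$$a_{j_0}\mathcal N(u)\le n^2r_\sigma,\qquad(\varepsilon_{j_0}H)^{1/3}a_{j_0}\|u\|\le n\,r_\sigma.$$

We have $\sum_{j\ge j_0}d_j\le a_{j_0}$, and the $\varepsilon_j$ decrease geometrically. It follows that $\sum_{j\ge j_0}b_j\le Cr_\sigma$.

The decreases $\delta_k$ within phase $j$ sum to at most $\varepsilon_j$. Now sum (14) over all iterations carrying this label. Given the history at time $\sigma$, their total contribution to $r$ has expectation at most $Cr_\sigma^{4/3}$.

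**Step 4: all labels together.** Apply Markov's inequality to each label and take a union bound. With probability at least $1-\rho/2$, every label that is used contributes at most $C_1r_\sigma^{4/3}$ in total, where $\sigma$ is its time of first use and $C_1=2\Lambda C/\rho$.

Work on this event, and let $0=\sigma_1<\sigma_2<\cdots$ be the times of first use. Only the first $m$ labels occur before $\sigma_{m+1}$, so

$$r_{\sigma_{m+1}}\le r_0+\Lambda C_1r_{\sigma_m}^{4/3}.$$

If no further label occurs, the same expression bounds $\sup_kr_k$. Iterating at most $\Lambda$ times gives $\sup_kr_k\le\bar r$, where $\bar r$ depends only on $n$, $\pi$ and $\rho$.

**Step 5: the rate.** Apply Lemma 3 with $h=-x^k$ and $\kappa=F(x^k)$. By (13), whenever $r_k\le\bar r$ we get $\mathbb E_k\delta_k\ge F(x^k)^2/C_2$, where $C_2=C_2(n,\pi,\rho)$.

The variables $\xi_k=F(x^k)\,\mathbb I\{r_k\le\bar r\}$ therefore satisfy $\mathbb E\xi_{k+1}\le\mathbb E\xi_k-(\mathbb E\xi_k)^2/C_2$. This implies $\mathbb E\xi_K\le C_2/K$. For $K\ge2C_2/(\rho\varepsilon)$ we conclude that

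$$\mathbb P\big(F(x^K)>\varepsilon\big)\le\frac\rho2+\frac{C_2}{K\varepsilon}\le\rho.\qquad∎$$

## D Proof of Theorem 3

**The problem.** Let $m=2\cdot325^2$, and let $J$ be the largest integer with $(2J+1)m\le n$. Form $2J+1$ groups of $m$ variables, and denote the group sums by

$$z=(p_1,\dots,p_J,s_0,\dots,s_J).$$

Put $p_0=p_{J+1}=0$. For a small $\eta>0$, let $c_l=\eta^{5^l}$ and $w_l=c_l^{2/5}$. Thus $w_{l+1}=c_l^2$ and $\sqrt{c_l}=o(w_l)$ as $\eta\to0$. Set $g(x)=q(z)$, where

$$q(z)=\frac12\sum_{l=0}^J(s_l-18p_l-p_{l+1})^2+\frac12\sum_{l=1}^Jc_lp_l^2.\tag{15}$$

Each group has one *main* variable, with weight zero. Its other variables are *spares*. The spares of $s_l$ have weight $w_l$, and those of every $p_l$ have weight $w_J$. Variables outside the groups have weight one; they start at zero and remain there.

Start with the main variables of $p_1,s_0,s_1$ equal to $1,1,18$, and all other variables zero. The unique minimizer is $0$, with $F^*=0$. The number $\Gamma$ is positive and bounded by an absolute constant.

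Let $Q$ be the Hessian of $q$. At $\eta=0$, its diagonal entries are $1$ for the $s_l$ and $325$ for the $p_l$. Each row has at most four nonzero entries off the diagonal. The matrix of the first sum in (15) has pairwise nonparallel columns, and the pairs fall into finitely many patterns. So all principal submatrices of $Q$ of order at most two have eigenvalues at least an absolute constant $\mu>0$. By (4),

$$\delta_k\ge\tfrac\mu2\|z^{k+1}-z^k\|^2.\tag{16}$$

**Step 1: the metrics.** Let $V_j$ be the subspace on which the first sum in (15) vanishes and $p_1=\dots=p_j=0$. Note that $z^0\in V_0$.

In *stage* $j$, for $1\le j<J$, call the spares of $s_0,\dots,s_j$ *frozen*, and call all other variables in the groups *active*. Let $m_t\in\{1,m\}$ be the number of active variables in group $t$. Let $T$ be the random set of groups that have an active variable in the sample. Define

$$W_j=\mathbb E\big[Q_T^{-1}\big],$$

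where $Q_T^{-1}$ is the inverse of the principal submatrix on $T$, padded with zeros. This matrix is positive definite and continuous at $\eta=0$.

Group $t$ belongs to $T$ with probability $2m_t/n+O(n^{-2})$, and $T$ equals a given pair with probability $O(n^{-2})$. Since $Q$ is sparse, at $\eta=0$ we have

$$\tfrac n2W_j=\operatorname{diag}(m_t/Q_{tt})+O(1/n)$$

in the spectral norm, with an absolute constant. Hence for large $n$, at $\eta=0$, the form $\frac2n\langle W_j^{-1}z,z\rangle$ lies between $\frac23\|z\|_j^2$ and $\frac43\|z\|_j^2$, where

$$\|z\|_j^2=\sum_{l\le j}s_l^2+\frac1m\Big(\sum_{l>j}s_l^2+325\sum_lp_l^2\Big).$$

Let $\Pi_j$ be the projector onto $V_j$ that is orthogonal with respect to $W_j^{-1}$ at $\eta=0$. Put $\bar z^0=z^0$ and $\bar z^j=\Pi_j\bar z^{j-1}$.

**Step 2: the projections grow.** Let $P_j=p_j(\bar z^{j-1})$, so that $P_1=1$. Then $\bar z^j=\bar z^{j-1}+P_jv^j$, where $v^j$ is the vector of $V_{j-1}$ with $p_j=-1$ that is shortest in the metric of stage $j$.

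One candidate has $p_j=-1$, $p_{j+1}=18$ and all other $p_l$ zero. Its only nonzero $s$-entries are $s_{j-1}=-1$ and $s_{j+1}=324$. Its squared $\|\cdot\|_j$-norm is $1+(324^2+325^2)/m\le2$. Hence $\|v^j\|_j^2\le4$. In particular $|s_j(v^j)|\le2$, and

$$p_{j+1}(v^j)\ge16,\qquad|p_l(v^j)|\le\sqrt{8\cdot325}<54\quad\text{for all }l.$$

By induction on $j$,

$$P_{j+1}=\sum_{l\le j}P_l\,p_{j+1}(v^l)\ge16P_j-54\sum_{l<j}P_l\ge16P_j-9P_j=7P_j.$$

Thus $P_J\ge7^{J-1}$.

**Step 3: the method follows the projections.** In this step $n$ is fixed and $\eta\to0$. Constants may depend on $n$. Put

$$\Lambda_j(z)=\tfrac12\sum_{l>j}c_lp_l^2,\qquad q_j=q-\Lambda_j.$$

Let $k_0=0$, and let $k_j$ be the first $k\ge k_{j-1}$ at which

$$F(x^k)\le2\Lambda_j(z^k)+c_{j+1}.\tag{17}$$

This inequality also holds for $j=k=0$. We prove by induction that $z^{k_j}\to\bar z^j$ in probability for $0\le j<J$.

Assume this for $j-1$. With probability tending to one, (17) gives $F(x^{k_{j-1}})=O(c_j)$. Condition on such a history.

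*Duration of the stage.* The quadratic form $q_j$ has kernel $V_j$. There is $a>0$, independent of $\eta$, such that

$$q_j(z)\ge a\,c_j\operatorname{dist}(z,V_j)^2,\qquad\|\nabla q_j(z)\|^2\ge a\,c_jq_j(z).\tag{18}$$

Also $\|\nabla\Lambda_j(z^k)\|^2\le2c_{j+1}F(x^k)$.

A sample containing the main variable of group $t$ decreases $F$ by at least $(\nabla_tq)^2/(2Q_{tt})$. A sample consisting of a spare and its main variable decreases $F$ by at least the penalty of that spare. So, for constants $a',a''>0$ and $k_{j-1}\le k<k_j$,

$$\mathbb E_k\delta_k\ge a'\big(\|\nabla q(z^k)\|^2+\psi(x^k)\big)\ge a''c_jF(x^k).$$

The last inequality uses (18) and $q_j+\psi=F-\Lambda_j>F/2$.

Before $k_j$ we have $F>c_{j+1}=c_j^5$. By Markov's inequality, the stage lasts more than $c_j^{-3/2}$ iterations with probability $O\big(c_j^{-4}\exp(-a''c_j^{-1/2})\big)$, which tends to zero.

*A conserved quantity.* Throughout the stage, $\|\nabla q\|=O(\sqrt{c_j})=o(w_j)$. By the optimality conditions, a frozen variable is zero after any step in which it is sampled. It therefore changes at most once, by at most $O(c_j/w_j)=o(1)$. If $\zeta^k$ denotes the contribution of the frozen variables to $z^{k+1}-z^k$, then $\sum_k\|\zeta^k\|=o(1)$ over the stage.

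Active variables have weight at most $w_{j+1}=c_j^2$. So $|\nabla_tq(z^{k+1})|\le c_j^2$ for $t\in T$. The vector $z^{k+1}-z^k-\zeta^k$ is supported in $T$, and hence

$$z^{k+1}-z^k=-Q_T^{-1}\nabla q(z^k)+O\big(c_j^2+\|\zeta^k\|\big).$$

For a fixed $u\in V_j$ we have $\langle u,\nabla q\rangle=\langle u,\nabla\Lambda_j\rangle=O(c_j^3)$. It follows that

$$\mathbb E_k\langle W_j^{-1}u,\,z^{k+1}-z^k\rangle=O\big(c_j^2+\mathbb E_k\|\zeta^k\|\big).$$

Stop at $k_j$ or after $\lceil c_j^{-3/2}\rceil$ iterations of the stage, whichever comes first. The sum of these conditional means has expected absolute value $o(1)$. By (16), the remaining martingale has variance $O(c_j)$. Therefore

$$\langle W_j^{-1}u,\,z^{k_j}-z^{k_{j-1}}\rangle\to0\quad\text{in probability, for every }u\in V_j.$$

So the $W_j^{-1}$-orthogonal projection of $z^{k_j}$ onto $V_j$ tends to $\Pi_j\bar z^{j-1}=\bar z^j$.

*The end of the stage.* By (17), $q_j(z^{k_j})\le c_{j+1}(1+\|z^{k_j}\|^2)$. Then (18) gives $\operatorname{dist}(z^{k_j},V_j)=o(1)\,(1+\|z^{k_j}\|)$. Together with the convergence of the projection, this yields $z^{k_j}\to\bar z^j$ and completes the induction.

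**Step 4: conclusion.** Take $\eta$ small enough that, with probability at least $1-\rho$, at time $k_{J-1}$ we have

$$p_J\ge\tfrac34P_J,\qquad F\le c_J(p_J^2+1)\le2c_JP_J^2.$$

Let $K=\lfloor\mu/(64c_J)\rfloor$, which is at least $\mu/(128c_J)$ for small $\eta$. By (16) and the Cauchy–Schwarz inequality, the next $K$ steps change $p_J$ by at most $2P_J\sqrt{Kc_J/\mu}\le P_J/4$. By monotonicity,

$$F(x^K)\ge F(x^{k_{J-1}+K})\ge\frac{c_JP_J^2}8\ge\frac{\mu\,49^{J-1}}{1024\,K}.$$

Since $J$ grows linearly with $n$ and $\Gamma$ is bounded by an absolute constant, the theorem follows. ∎
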